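# On Dense Convex Regularization: A Square-Root Law and the Bet on Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense penalties such as ridge, group bridge and Elastic-net are usually recommended for problems that no sparse model describes. We prove that they cannot learn such problems either. Consider any design matrix, any signal, and any convex penalty that is invariant under sign changes of the coefficients. Then least squares on the best subset of features has prediction risk at most a universal constant times the square root of the risk of the penalized estimator, both risks being measured relative to the second moment of the response. There is no condition on the design and no logarithmic factor. The square root is attained by bridge regression for every $p\in(1,2]$. Best subset selection achieves the bound from data up to a factor $\sqrt{\log d}$, and so does the Lasso under a restricted eigenvalue condition. No estimator can improve either exponent. We also prove a distribution-free version: up to a logarithm, subset selection meets the risk guarantee that uniform stability gives for any such penalty.

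*Keywords:* $\ell_p$ regularization, group bridge regression, bet on sparsity, best subset selection, Lasso, algorithmic stability

## 1. Introduction

Many learning methods fit a linear model with $n$ observations and $d$ features by solving

$$\min_{x}\ \tfrac12\|y-Ax\|^2+g(x), \tag{1}$$

and differ only in the convex penalty $g$. The Lasso [1] gives sparse solutions. Ridge regression, Elastic-net [2] and $\ell_p$-norm multiple kernel learning [3] give denser ones.

Pham [4] argues for the dense side through group bridge regression, in which $g(x)=\lambda\sum_G\|x_G\|^p$, the sum runs over groups of variables, and $1<p\le2$. He gives two reasons. First, the method is uniformly stable in the sense of [5], by an extension of [6], whereas the Lasso is not [7]. Second, it should help when no small set of groups dominates the prediction. The opposite advice is the *bet on sparsity* [8, §16.2.2]: use a method that works on sparse problems, because nothing works on dense ones.

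The disagreement rests on a mathematical question. Can a dense penalty learn a signal that has no good sparse approximation, and by how much can it outperform variable selection?

For orthogonal designs, selection and shrinkage can be compared coordinate by coordinate [9]. For independent Gaussian designs, the asymptotic risk of bridge regression is known [10]. However, the case for dense penalties is strongest when many correlated features can be averaged, and there much less is known. Ridge regression is matched by least squares on principal components [11], and leverage-score sampling approximates it with a number of features close to its degrees of freedom [12, 13]. The latter is the closest precedent for our result, but it relies on the penalty being quadratic. Maurey's sampling argument [14, 15] sparsifies a predictor whose $\ell_1$ norm is already known to be small, and [16] refines $\ell_1$ bounds for correlated features. Bellec [17, 18] gives risk lower bounds for convex penalties in terms of quantities that depend on the penalty. Neykov [19] builds estimators from the sparse vectors in a symmetric convex constraint set. We know of no earlier result that deduces sparsity, on an arbitrary design, from the accuracy of a general penalty.

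In this work, we answer the question for all convex penalties that ignore the signs of the coefficients. Normalize the response to have unit mean square. Let $\rho_{\rm cvx}$ be the best risk of any such penalty, chosen with full knowledge of the signal. Let $\rho_0$ be the best risk of least squares on a subset of the features. We prove that

$$\rho_{\rm cvx}\ \le\ \rho_0\ \le\ 65\sqrt{\rho_{\rm cvx}} \tag{2}$$

for every design and every signal, and that the exponent $1/2$ is exact. Dense regularization can therefore improve a rate of $n^{-1/2}$ to $n^{-1}$, which supports the empirical case made in [4]. It can never do more than square the rate, and it is consistent only when some sparse model is.

Section 2 establishes (2). Section 3 turns it into guarantees for sparse algorithms, including a distribution-free guarantee against stable penalties. Section 4 shows that the exponents and hypotheses are necessary, and Section 5 concludes. The longer proofs are in the appendices.

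## 2. A Square-Root Law for Convex Regularization

We write $A_j$ for the $j$th column of $A$, $\|\cdot\|$ for the Euclidean norm, and $\|z\|_0$ for the number of nonzero entries of $z$. The letters $c,C$ denote positive universal constants.

Let $y=f+\xi$, where $A\in\mathbb R^{n\times d}$ and $f\in\mathbb R^n$ are fixed and arbitrary. For some $\sigma>0$, the noise satisfies

$$E\,\xi\xi^T=\sigma^2I,\qquad E\,e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}\quad(u\in\mathbb R^n). \tag{3}$$

This implies $E\xi=0$, and it covers Gaussian noise and independent random signs. Put $s^2=E\|y\|^2/n=\sigma^2+\|f\|^2/n$.

We call $g:\mathbb R^d\to[0,\infty]$ *admissible* if it is convex and lower semicontinuous, $g(0)=0$, and

$$g(\pm x_1,\dots,\pm x_d)=g(x)\quad\text{for all choices of signs.}$$

The penalty need not be separable, homogeneous or invariant under permutations. All penalties named in Section 1 are admissible, with any weights and any groups, overlapping or not. So are sorted $\ell_1$ norms and box constraints $|x_j|\le b_j$.

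Since $g$ is even, every direction of recession of (1) is a direction of constancy, so a minimizer exists [20, Theorem 27.1(b)]. Fix a measurable choice $\hat x$, for example the minimizer of least norm. Define

$$\rho(g)=\frac1nE\|A\hat x-f\|^2,\qquad \rho_{\rm cvx}=\inf_{g\ \rm admissible}\rho(g).$$

The sparse benchmark is

$$\rho_0(t)=\frac1n\min_z\big\{\|Az-f\|^2+t^2\sigma^2\|z\|_0\big\}.$$

The number $\rho_0=\rho_0(1)$ is exactly the risk of ordinary least squares on the best fixed subset of columns.

**Theorem 2.1.** *For every $A$, every $f$, every admissible $g$ and every $t\ge1$,*

$$\rho_0(t)\le65\,t\,s\sqrt{\rho(g)}.$$

*In particular, $\rho_{\rm cvx}\le\rho_0\le65\,s\sqrt{\rho_{\rm cvx}}$.*

For instance, consider a sequence of problems with $\sigma$ fixed and $s$ bounded. Some sequence of admissible penalties has risk tending to zero *if and only if* $f$ can be approximated with vanishing mean squared error by $o(n)$ columns of $A$.

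The proof combines three lemmas. The first is the only place where the penalty is used.

**Lemma 2.2.** *Let $\hat x$ solve (1) with $g$ admissible, and let $r=y-A\hat x$. For every $x$,*

$$\sum_j|x_j|\,|\langle A_j,r\rangle|\le g(x)-g(\hat x)+\langle A\hat x,r\rangle .$$

Indeed, $A^Tr$ is a subgradient of $g$ at $\hat x$. Apply the subgradient inequality to the vector obtained from $x$ by aligning its signs with those of $A^Tr$. Taking $x=0$ gives

$$0\le g(\hat x)\le\langle A\hat x,r\rangle\le\|y\|^2/4, \tag{4}$$

and hence $\|A\hat x\|\le\|y\|$. In particular, these quantities have finite expectations.

The residual of an accurate estimator is close to the noise. The second lemma says that such a residual cannot be nearly orthogonal to many well-separated fixed vectors.

**Lemma 2.3.** *Let $\xi$ satisfy (3), and let $r$ be any random vector with $V=E\|r-\xi\|^2<\infty$. Let $u_1,\dots,u_q$ be fixed vectors with $E|\langle u_j,r\rangle|\le\sigma$, each at distance at least $32$ from the span of the others. Then $q\le5V/\sigma^2$.*

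The third lemma converts this count into sparse approximation. It resembles Maurey's lemma, but the column norms are replaced by weights that can be far smaller.

**Lemma 2.4.** *Let $\xi,r,V$ be as in Lemma 2.3, and put $\omega_j=E|\langle A_j,r\rangle|$. For all $x\in\mathbb R^d$, $f\in\mathbb R^n$ and $t>0$,*

$$\min_z\big\{\|Az-f\|^2+t^2\sigma^2\|z\|_0\big\}\le\|Ax-f\|^2+64\,t\sum_j\omega_j|x_j|+5t^2V .$$

Lemmas 2.3 and 2.4 are proved in Appendix A.

*Proof of Theorem 2.1.* Put $r=y-A\hat x$, $\Delta=A\hat x-f$, $R=E\|\Delta\|^2$ and $B=E\langle A\hat x,r\rangle\ge0$. Since $r=\xi-\Delta$, we have $V=R=n\rho(g)$. Moreover,

$$\|\Delta\|^2+\langle A\hat x,r\rangle=\langle f,\xi\rangle+\langle\Delta,\xi-f\rangle. \tag{5}$$

As $E\|\xi-f\|^2=ns^2$, the Cauchy–Schwarz inequality gives

$$R+B\le ns\sqrt{\rho(g)}. \tag{6}$$

Taking expectations in Lemma 2.2 with $x$ fixed gives $\sum_j\omega_j|x_j|\le g(x)-Eg(\hat x)+B$. Now average $x$ over the law of $\hat x$. The penalty cancels, leaving

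$$E\sum_j\omega_j|\hat x_j|\le B. \tag{7}$$

Averaging Lemma 2.4 in the same way and using (6), we obtain

$$\rho_0(t)\le\frac{R+64tB+5t^2R}{n}\le64\,ts\sqrt{\rho(g)}+5t^2\rho(g).$$

This proves the bound if $t\sqrt{\rho(g)}\le s/5$. Otherwise the choice $z=0$ gives $\rho_0(t)\le s^2\le5ts\sqrt{\rho(g)}$.

Finally, the constraint that $x$ be supported on a given subset is an admissible penalty, so $\rho_{\rm cvx}\le\rho_0$. ∎

## 3. Sparse Algorithms

Both sides of Theorem 2.1 involve an oracle. We now remove the oracle on the sparse side, while the competing penalty may still be tailored to the signal.

### 3.1. Best subset selection

Let

$$\hat z\in\arg\min_z\ \|y-Az\|^2+\mu\|z\|_0. \tag{8}$$

**Theorem 3.1.** *With $\mu=16\sigma^2\log(2d)$, for every $A$ and $f$,*

$$\frac1nE\|A\hat z-f\|^2\le520\,s\sqrt{\rho_{\rm cvx}\log(2d)}+\frac{22\sigma^2}{n}.$$

*Proof.* If the noise satisfies the second condition in (3) and $\mu\ge16\sigma^2\log(2d)$, then

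$$E\big[\|A\hat z-f\|^2+\mu\|\hat z\|_0\big]\le2\min_z\big\{\|Az-f\|^2+\mu\|z\|_0\big\}+22\sigma^2. \tag{9}$$

Inequalities of this kind are classical [21, 22], and this version is proved in Appendix B. Apply Theorem 2.1 with $t=4\sqrt{\log(2d)}$. ∎

### 3.2. The Lasso

Suppose that $\|A_j\|\le\sqrt n$ for all $j$. The restricted eigenvalue condition of integer order $m$ with constant $\kappa>0$ [23] requires

$$\|Ah\|\ge\kappa\sqrt n\,\|h_T\|\quad\text{whenever } |T|\le m \text{ and } \|h_{T^c}\|_1\le3\|h_T\|_1. \tag{10}$$

It allows strong common factors among the features.

**Theorem 3.2.** *Assume (10), and let $g$ be admissible with $5n\rho(g)/\sigma^2<m$. For $\delta\in(0,1)$, put $L=\log(2d/\delta)$. Let $\tilde x$ solve (1) with the penalty $\lambda\|x\|_1$, where $\lambda=2\sigma\sqrt{2nL}$. With probability at least $1-\delta$,*

$$\frac1n\|A\tilde x-f\|^2\le\frac{363\,s}{\kappa}\sqrt{L\rho(g)}+\frac{90}{\kappa^2}L\rho(g).$$

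No sparsity or norm bound is assumed for the signal. The accuracy of $g$ takes the place of such assumptions. The proof is in Appendix B.

### 3.3. Competing with stable algorithms

We now turn to the learning setting of [4]. The sample consists of $n$ independent copies $(a_i,y_i)$ of a pair $(a,y)$ with an arbitrary distribution on $\mathcal X\times[-1,1]$, where $\mathcal X\subset\mathbb R^d$. The $a_i$ are the rows of $A$, and $f(a)=E[y\mid a]$.

The algorithm (1) is uniformly $\beta$-stable if replacing one point of any sample in $(\mathcal X\times[-1,1])^n$ changes the loss $\frac12(a^T\hat x-y)^2$ by at most $\beta$, at every $(a,y)\in\mathcal X\times[-1,1]$. Define its excess risk and its regularized approximation error by

$$\mathcal E(g)=E\big(a^T\hat x-f(a)\big)^2,\qquad D(g)=\inf_x\Big\{E\big(a^Tx-f(a)\big)^2+\frac{2g(x)}n\Big\}.$$

The usual stability argument [5] gives $\mathcal E(g)\le D(g)+2\beta$.

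**Theorem 3.3.** *Let $\hat z$ solve (8) with $\mu=16\log(2dn)$, and let $\hat h(a)$ be $a^T\hat z$ clipped to $[-1,1]$. For every distribution, and every admissible $g$ for which (1) is uniformly $\beta$-stable,*

$$E\big(\hat h(a)-f(a)\big)^2\le C\log(2dn)\Big(\min\big\{D(g),\sqrt{\mathcal E(g)}\big\}+\beta\Big)+\frac Cn .$$

The proof is in Appendix C. The second entry of the minimum is the square-root law for unseen data, with no lower bound on the noise. The first entry involves no square root. Up to the logarithm and the term $C/n$, one sparse algorithm meets the stability guarantee of every admissible penalty simultaneously.

### 3.4. Discussion

- Tuning over a grid does not escape Theorem 2.1. Suppose that the noise is Gaussian, and that some data-driven rule selects one of $M$ admissible penalties and has risk $\hat\rho$. Monotonicity of the subdifferential makes $y\mapsto A\hat x$ nonexpansive, so each error $Z_g=\|A\hat x-f\|$ is a 1-Lipschitz function of $\xi$. Gaussian concentration gives $\operatorname{Var}Z_g\le\sigma^2$ and $E\max_g(EZ_g-Z_g)\le\sigma\sqrt{2\log M}$. Hence
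$$\sqrt{\rho_{\rm cvx}}\le\sqrt{\hat\rho}+\sigma\big(1+\sqrt{2\log M}\big)/\sqrt n .$$

- Sparsity here concerns the predictions. The fitted coefficients $\hat x$ may be completely dense, and the sparse surrogate need not be close to them.

- Subset selection is NP-hard on general designs [24]. Outside the setting of Theorem 3.2, dense penalties may retain a computational advantage.

- We have not optimized the constants. The results concern rates, and they do not exclude the modest gains seen in the experiments of [4].

## 4. Examples

Throughout this section, $e_j$ denotes a standard basis vector and $\mathbf 1$ the all-ones vector. In the fixed-design examples, the noise is standard Gaussian.

### 4.1. Bridge regression attains the square root

Let $d=N$ and $n=N+1$, index the observations by $0,\dots,N$, and set

$$A_j=\sqrt N\,(e_0+e_j),\qquad j=1,\dots,N. \tag{11}$$

Each feature is a noisy copy of one common factor. A related design was used in [16] to exhibit slow rates for the Lasso.

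**Proposition 4.1.** *Let $f=A\mathbf 1/N$, so that $s^2=2$. For $p\in(1,2]$, the penalty $g(x)=p^{-1}N^{p-1/2}\sum_j|x_j|^p$ satisfies $\rho(g)\le C_p/N$, where $C_p$ depends only on $p$. On the other hand, $\rho_0(t)\ge t/(8\sqrt N)$ for $1\le t\le\sqrt N$.*

*Proof.* Let $\varphi(u)=\operatorname{sign}(u)|u|^{1/(p-1)}$. By continuity, there is $b=b(p)$ with $E\varphi(b+\xi_1)=1$. Put

$$\tilde x_j=\varphi(b+\xi_j)/N,\qquad\tilde r=(b,\xi_1,\dots,\xi_N).$$

Then $A^T\tilde r=\nabla g(\tilde x)$, so $\tilde x$ solves (1) for the response $\tilde y=A\tilde x+\tilde r$. Since $y-\tilde y=f-A\tilde x+(\xi_0-b)e_0$, nonexpansiveness gives

$$\|A\hat x-f\|\le2\|A\tilde x-f\|+|\xi_0-b|.$$

By independence, $E\|A\tilde x-f\|^2=2\operatorname{Var}\varphi(b+\xi_1)$. This proves the first claim.

For the second claim, let $\|z\|_0=k$ with $1\le k\le N/2$. Consider the $k+1$ numbers $1-\sum_jz_j$ and $z_j-1/N$, for $j$ in the support of $z$. Their sum is $1-k/N\ge1/2$, so their squares sum to at least $1/(8k)$. Thus

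$$\|Az-f\|^2+t^2k\ge\frac N{8k}+t^2k\ge\frac{t\sqrt N}4.$$

The lower bound $t\sqrt N/4$ is immediate when $k=0$ or $k>N/2$. Divide by $n\le2N$. ∎

Block-diagonal copies of this problem leave $s$, $\rho(g)$ and $\rho_0(t)$ unchanged. Theorem 2.1 is therefore sharp up to a constant at every risk level between order $1/n$ and order $1$.

### 4.2. No estimator improves the exponents

**Proposition 4.2.** *Let $n$ be large, and consider any estimator of $f$.*

*(a) On the design (11), there is a signal with $s^2\le3$ and $\rho_{\rm cvx}\le C(\log n)/n$ at which the estimator has risk at least $c\sqrt{(\log n)/n}$.*

*(b) On the design whose columns are all $2^n$ sign vectors, there is a signal with $s^2=2$ and $\rho_{\rm cvx}\le1/n$ at which the estimator has risk at least $c$.*

Part (a) shows that the power of $\rho_{\rm cvx}$ in Theorem 3.1 is optimal. This remains so under (10), which the matrix $A/\sqrt2$ satisfies with $\kappa=1/2$ at every order. Given that power, part (b) shows that the factor $\sqrt{\log d}$ is necessary.

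*Proof.* (a) Let $k=\lceil2\sqrt{N/\log N}\,\rceil$. Take $k$ disjoint blocks of $\lfloor N/k\rfloor\ge\sqrt N$ features. Let $x^*$ equal $1/k$ at one position in each block and zero elsewhere, and put $f=Ax^*$.

Let $g$ be the constraint $|x_j|\le x_j^*$ for all $j$. The entries of $h=\hat x-x^*$ are nonpositive, so $\|Ah\|\ge\sqrt N\|h\|_1$. The optimality condition for (1) gives

$$\|Ah\|^2\le\langle\xi,Ah\rangle\le2\sqrt N\|\xi\|_\infty\|h\|_1\le2\|\xi\|_\infty\|Ah\|.$$

Hence $\rho(g)\le4E\|\xi\|_\infty^2/n\le C(\log n)/n$.

Now draw the $k$ positions independently and uniformly. Each block of $f$ contains one spike of height $\eta=\sqrt N/k$. The mutual information between its position and $y$ is at most $\eta^2/2\le(\log N)/8$. By Fano's inequality, every decoder of that position errs with probability at least $1/2$ when $N$ is large. Decoding by the nearest spike shows that any estimator has expected squared error at least $\eta^2/4$ on the block. Its average risk is therefore at least $k\eta^2/(4n)\ge c\sqrt{(\log n)/n}$.

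(b) Let $f$ be a uniformly random column. Then $\rho_{\rm cvx}\le\rho_0\le1/n$. The entries of $f$ are independent signs, each observed once in standard Gaussian noise, so the Bayes risk is a positive constant. ∎

### 4.3. The hypotheses are needed

*Sign invariance.* Let $A=I$ and $f=\mathbf 1$, and constrain $x$ to the line through $\mathbf 1$. This penalty is convex and even, and it has risk $1/n$. However, $\rho_0=1$.

*Convexity.* Let $P$ be the projection onto the line through $\mathbf 1$, and take $A=P+M(I-P)$ and $f=\mathbf 1$. Constrain $x$ to the sign-invariant set $\{0\}\cup\{\pm1\}^n$. As $M\to\infty$, the fit tends to the point of $\{0,\pm\mathbf 1\}$ nearest to $y$. By dominated convergence, the risk is at most $5e^{-n/8}$ for large $M$. If $z$ has a zero entry and mean $\bar z$, then for $M^2\ge n$,

$$\|Az-f\|^2\ge n(\bar z-1)^2+M^2\bar z^2\ge n/2.$$

Otherwise $\|z\|_0=n$. Thus $\rho_0\ge1/2$.

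*Stability in Theorem 3.3.* Let $d\ge4n$ be even. Let half of the numbers $c_1,\dots,c_d$ equal $0$ and half equal $1/2$. Draw $i$ uniformly, and put $a=d^{-2}\mathbf 1+c_ie_i$ and $y=c_i+2/d$. Under the constraint $\|x\|_\infty\le1$, all predictions fall below the labels. All features are positive, so $\hat x=\mathbf 1$ and $\mathcal E(g)=d^{-2}$. A predictor with at most $n$ nonzero coefficients, such as $\hat h$, is constant on the indices outside its support. These include at least $d/4$ indices of each kind, so its excess risk is at least $1/32$. Letting $n$ grow shows that the term $\beta$ cannot be dropped.

## 5. Conclusion

On an arbitrary design, the largest advantage of a sign-invariant convex penalty over ideal variable selection is to square the relative risk. Bridge regression achieves this advantage for every $p\in(1,2]$ by averaging correlated features. Nevertheless, at a bounded signal-to-noise ratio, every signal that such a penalty learns consistently has an approximation with $o(n)$ features. For this class of methods, the bet on sparsity is a theorem, and its exact worst-case price is a square root.

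## Appendix A. Proofs of Lemmas 2.3 and 2.4

We begin with a standard maximal inequality.

**Lemma A.1.** *Let $\xi$ satisfy the second condition in (3). For each $I\subset\{1,\dots,m\}$, let $Q_I$ be a fixed orthogonal projection of rank at most $|I|+\ell$. For every random subset $J$ and every $K\ge1$,*

$$E\|Q_J\xi\|^2\le4\sigma^2\Big(\log(\sqrt2K)\,E|J|+\frac mK+\ell\log\sqrt2\Big).$$

*Proof.* Let $\gamma$ be an independent standard Gaussian vector. For fixed $I$,

$$E\,e^{\|Q_I\xi\|^2/(4\sigma^2)}=E\,e^{\langle Q_I\gamma,\xi\rangle/(\sqrt2\sigma)}\le E\,e^{\|Q_I\gamma\|^2/4}\le2^{(|I|+\ell)/2}.$$

Apply Jensen's inequality, and bound the term indexed by $J$ by the sum over all $I$. This gives

$$E\Big[\frac{\|Q_J\xi\|^2}{4\sigma^2}-|J|\log(\sqrt2K)\Big]\le\log\sum_I2^{\ell/2}K^{-|I|}\le\ell\log\sqrt2+\frac mK.\qquad∎$$

*Proof of Lemma 2.3.* We show that the projection of $r$ onto the span of the $u_j$ is nearly sparse in the dual basis, and that the projection of $\xi$ is not.

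The $u_j$ are linearly independent. Let $\Pi$ be the projection onto their span, and let $b_1,\dots,b_q$ be the dual basis of that span. The norm of $b_j$ is the reciprocal of the distance from $u_j$ to the span of the others, so $\|b_j\|\le1/32$. With $v_j=\langle u_j,r\rangle$, we have $\Pi r=\sum_jv_jb_j$.

Following Maurey's method, given $(\xi,r)$, put each $j$ in a set $J$ independently with probability $\pi_j=\min\{1,|v_j|/(32\sigma)\}$. Let $h=\sum_{j\in J}v_jb_j/\pi_j$. The coefficient of $b_j$ in $h$ has conditional mean $v_j$ and conditional variance at most $32\sigma|v_j|$. Since $E|v_j|\le\sigma$,

$$E|J|\le\frac q{32},\qquad E\|h-\Pi r\|^2\le\sum_j\frac{32\sigma E|v_j|}{32^2}\le\frac{q\sigma^2}{32}.$$

Let $Q_I$ be the projection onto the span of $\{b_j:j\in I\}$. Lemma A.1, with $m=q$, $K=32$ and $\ell=0$, gives

$$E\|Q_J\xi\|^2\le\frac{1+\log(32\sqrt2)}8\,q\sigma^2\le0.602\,q\sigma^2.$$

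The range of $Q_J$ lies in that of $\Pi$, and $E\|\Pi\xi\|^2=q\sigma^2$. Hence $E\|\Pi\xi-Q_J\xi\|^2\ge0.398\,q\sigma^2$.

On the other hand, $h$ lies in the range of $Q_J$, so

$$\|\Pi\xi-Q_J\xi\|\le\|\Pi\xi-h\|\le\|\xi-r\|+\|\Pi r-h\|.$$

By Minkowski's inequality,

$$\sqrt V\ge\big(\sqrt{0.398}-1/\sqrt{32}\big)\sigma\sqrt q\ge0.45\,\sigma\sqrt q .$$

Since $0.45^2>1/5$, the lemma follows. ∎

*Proof of Lemma 2.4.* We prove the inequality for any positive numbers $\omega_j\ge E|\langle A_j,r\rangle|$. The stated form follows by taking a limit. We use the minimax concave penalty of Zhang [25] as a device. Bounding a support through second-order optimality is familiar from work on concave penalties, for example [26].

For $u\ge0$, let $\psi(u)=1-(1-u)_+^2$. Then $0\le\psi(u)\le2u$, $\psi''=-2$ on $(0,1)$, and $\psi=1$ on $[1,\infty)$. Put $\tau_j=t\sigma^2/(32\omega_j)$, and let $z$ minimize

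$$\Phi(z)=\|Az-f\|^2+t^2\sigma^2\sum_j\psi(|z_j|/\tau_j)$$

over the compact box $|z_j|\le\max\{|x_j|,\tau_j\}$. Then

$$\Phi(z)\le\Phi(x)\le\|Ax-f\|^2+64\,t\sum_j\omega_j|x_j|. \tag{A.1}$$

Let $T=\{j:0<|z_j|<\tau_j\}$. In these coordinates, $z$ is interior to the box and $\Phi$ is smooth near $z$. The Hessian in these coordinates is therefore positive semidefinite:

$$\Big\|\sum_{j\in T}h_jA_j\Big\|^2\ge\sum_{j\in T}\Big(\frac{32\omega_j}\sigma\Big)^2h_j^2\qquad\text{for all }h.$$

With $u_j=\sigma A_j/\omega_j$, this says that $\|\sum_{j\in T}\alpha_ju_j\|\ge32\|\alpha\|$ for all $\alpha\in\mathbb R^T$. Each $u_j$ with $j\in T$ is thus at distance at least $32$ from the span of the others. Also $E|\langle u_j,r\rangle|\le\sigma$, so Lemma 2.3 gives $|T|\le5V/\sigma^2$.

Every nonzero coordinate outside $T$ contributes exactly $t^2\sigma^2$ to $\Phi(z)$. Hence

$$\|Az-f\|^2+t^2\sigma^2\|z\|_0\le\Phi(z)+t^2\sigma^2|T|\le\Phi(z)+5t^2V,$$

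and (A.1) completes the proof. ∎

## Appendix B. Proofs of (9) and Theorem 3.2

*Proof of (9).* For fixed $z$, the definition of $\hat z$ gives

$$\|A\hat z-f\|^2+\mu\|\hat z\|_0\le\|Az-f\|^2+\mu\|z\|_0+2\langle\xi,A\hat z-f\rangle-2\langle\xi,Az-f\rangle .$$

The last term has mean zero. Let $J$ be the support of $\hat z$, and let $Q_I$ be the projection onto the span of $f$ and the columns indexed by $I$. Then

$$2\langle\xi,A\hat z-f\rangle\le\tfrac12\|A\hat z-f\|^2+2\|Q_J\xi\|^2.$$

Lemma A.1, with $m=K=d$ and $\ell=1$, gives $2E\|Q_J\xi\|^2\le\frac\mu2E|J|+11\sigma^2$. Take expectations and rearrange. ∎

*Proof of Theorem 3.2.* Let $r,\omega_j,R,B$ be associated with $g$ as in the proof of Theorem 2.1. Put

$$T=\{j:\omega_j<\kappa\sigma\sqrt n/32\}.$$

By (10), any collection of at most $m$ of the vectors $32A_j/(\kappa\sqrt n)$, $j\in T$, satisfies the hypotheses of Lemma 2.3. Thus $\min\{|T|,m\}\le5R/\sigma^2<m$. Together with (7), this gives

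$$|T|\le\frac{5R}{\sigma^2},\qquad E\|\hat x_{T^c}\|_1\le\frac{32B}{\kappa\sigma\sqrt n}. \tag{B.1}$$

The rest is the usual oracle argument for the Lasso [27, 16]. By (3) and a union bound, $\|A^T\xi\|_\infty\le\lambda/2$ with probability at least $1-\delta$. On this event, take any $x$ and put $h=\tilde x-x$. Optimality of $\tilde x$ gives

$$\langle A\tilde x-f,Ah\rangle\le\tfrac\lambda2\|h\|_1+\lambda\big(\|x\|_1-\|\tilde x\|_1\big).$$

Twice the left side equals $\|A\tilde x-f\|^2+\|Ah\|^2-\|Ax-f\|^2$. By the triangle inequality, it follows that

$$\|A\tilde x-f\|^2\le\|Ax-f\|^2+4\lambda\|x_{T^c}\|_1+\Big[\lambda\big(3\|h_T\|_1-\|h_{T^c}\|_1\big)-\|Ah\|^2\Big].$$

The bracket is nonpositive outside the cone in (10). Inside the cone, it is at most

$$\frac{3\lambda\sqrt{|T|}}{\kappa\sqrt n}\|Ah\|-\|Ah\|^2\le\frac{9\lambda^2|T|}{4\kappa^2n}.$$

Keep $\tilde x$ fixed and average $x$ over the law of $\hat x$. By (B.1),

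$$\|A\tilde x-f\|^2\le R+\frac{363\sqrt L}\kappa B+\frac{90L}{\kappa^2}R .$$

The column normalization forces $\kappa\le1$, so the coefficient of $B$ exceeds one. Now apply (6). ∎

## Appendix C. Proof of Theorem 3.3

Subtracting the losses at the labels $y=1$ and $y=-1$ shows that replacing one sample point changes every prediction $a^T\hat x$ by at most $\beta$. In this appendix, $f$ also denotes the vector $(f(a_i))_{i\le n}$, and $\xi=y-f$. Put

$$H(A)=\min_z\big\{\|Az-f\|^2+\mu\|z\|_0\big\}.$$

*Step 1: random labels.* Fix $A$, and run (1) on a vector $\varepsilon$ of independent random signs. Let $u$ be the fitted vector, and put $r=\varepsilon-u$. Flipping $\varepsilon_i$ changes $u_i$ by at most $\beta$, so $E\langle u,\varepsilon\rangle\le n\beta/2$.

Here $V=E\|u\|^2$. Taking expectations in Lemma 2.2 gives, for every $x$,

$$\sum_j\omega_j|x_j|+V\le g(x)+n\beta/2.$$

In particular, $V\le n\beta/2$. Apply Lemma 2.4 to the noise $\varepsilon$, with $\sigma=1$ and $t=\sqrt\mu\ge1$. We obtain

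$$H(A)\le64\mu\big(\|Ax-f\|^2+g(x)+n\beta\big)\qquad\text{for every }x. \tag{C.1}$$

*Step 2: two choices of $x$.* Taking $x$ deterministic in (C.1) gives

$$EH(A)\le64\mu n\big(D(g)+\beta\big).$$

Alternatively, take $x=\hat x$, the solution on the actual sample, and put $\Delta=A\hat x-f$. We have $E\langle f,\xi\rangle=0$ and $E\|\xi-f\|^2=E\|y\|^2\le n$. Hence (4) and (5) give

$$E\big[\|\Delta\|^2+g(\hat x)\big]\le\sqrt{nE\|\Delta\|^2}.$$

Replacing the $i$th sample point by an independent copy turns $a_i$ into a test point, and changes the prediction there by at most $\beta$. Thus $(E\Delta_i^2)^{1/2}\le\sqrt{\mathcal E(g)}+\beta$. Combining the two choices,

$$EH(A)\le64\mu n\Big(\min\big\{D(g),\sqrt{\mathcal E(g)}\big\}+2\beta\Big). \tag{C.2}$$

Given $A$, the $\xi_i$ are independent and centered, and each lies in an interval of length two. By Hoeffding's lemma, (9) applies with $\sigma=1$, so

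$$E\big[\|A\hat z-f\|^2+\mu\|\hat z\|_0\big]\le2EH(A)+22. \tag{C.3}$$

*Step 3: unseen data.* We use a standard symmetrization argument; compare [28]. Let $q(w)$ be $w$ clipped to $[-1,1]$ and rounded down to a multiple of $1/n$. Put

$$\phi_z(a)=\big(q(a^Tz)-f(a)\big)^2\in[0,4].$$

Draw an independent sample $a_1',\dots,a_n'$. The values of $\phi_z$ on the $2n$ points are determined by $4n^2$ affine inequalities in $z$. For a fixed support of size $k$, Sauer's lemma leaves at most $(4n^2+1)^k$ patterns. Over all supports of size $k$, there are at most $(5dn^2)^k$.

Swap each pair $a_i,a_i'$ independently with probability $1/2$. If $\phi_z$ takes the values $w,w'$ on the pair, then $X_i=\phi_z(a_i')-2\phi_z(a_i)$ equals $\pm\frac32(w-w')-\frac12(w+w')$. Therefore

$$E_{\rm swap}\,e^{X_i/9}\le\exp\Big(\frac{(w-w')^2}{72}-\frac{w+w'}{18}\Big)\le1 .$$

Summing over the patterns and using Jensen's inequality,

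$$E\sup_z\Big[\frac19\sum_i\big(\phi_z(a_i')-2\phi_z(a_i)\big)-\|z\|_0\log(10dn^2)\Big]\le\log\sum_{k\ge0}2^{-k}=\log2 .$$

Take $z=\hat z$, which is independent of the $a_i'$. Rounding changes each squared error by at most $4/n$, and clipping cannot increase it. Also $9\log(10dn^2)\le2\mu$. It follows that

$$E\big(\hat h(a)-f(a)\big)^2\le\frac2nE\big[\|A\hat z-f\|^2+\mu\|\hat z\|_0\big]+\frac{19}n .$$

Together with (C.2) and (C.3), this proves the theorem. ∎

## References

[1] R. Tibshirani, Regression shrinkage and selection via the lasso, J. Roy. Statist. Soc. B 58 (1996).

[2] H. Zou, T. Hastie, Regularization and variable selection via the elastic net, J. Roy. Statist. Soc. B 67 (2005).

[3] M. Kloft, U. Brefeld, S. Sonnenburg, A. Zien, $\ell_p$-norm multiple kernel learning, J. Mach. Learn. Res. 12 (2011).

[4] D.-S. Pham, On group-wise $\ell_p$ regularization: Theory and efficient algorithms, Pattern Recognition 48 (2015).

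[5] O. Bousquet, A. Elisseeff, Stability and generalization, J. Mach. Learn. Res. 2 (2002).

[6] A. Wibisono, L. Rosasco, T. Poggio, Sufficient conditions for uniform stability of regularization algorithms, Tech. rep., MIT (2009).

[7] H. Xu, C. Caramanis, S. Mannor, Sparse algorithms are not stable: A no-free-lunch theorem, IEEE Trans. Pattern Anal. Mach. Intell. 34 (2012).

[8] T. Hastie, R. Tibshirani, J. Friedman, The Elements of Statistical Learning, 2nd ed., Springer, 2009.

[9] D. Donoho, I. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika 81 (1994).

[10] H. Weng, A. Maleki, L. Zheng, Overcoming the limitations of phase transition by higher order analysis of regularization techniques, arXiv:1603.07377.

[11] P. Dhillon, D. Foster, S. Kakade, L. Ungar, A risk comparison of ordinary least squares vs ridge regression, J. Mach. Learn. Res. 14 (2013).

[12] M. Cohen, C. Musco, C. Musco, Input sparsity time low-rank approximation via ridge leverage score sampling, in: Proc. SODA, 2017.

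[13] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, J. Mach. Learn. Res. 18 (2017).

[14] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle (1980–1981).

[15] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010).

[16] A. Dalalyan, M. Hebiri, J. Lederer, On the prediction performance of the Lasso, Bernoulli 23 (2017).

[17] P. Bellec, Optimistic lower bounds for convex regularized least-squares, arXiv:1703.01332.

[18] P. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.

[19] M. Neykov, Sparse convexification for high-dimensional constrained regression, arXiv:2606.09021.

[20] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

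[21] D. Foster, E. George, The risk inflation criterion for multiple regression, Ann. Statist. 22 (1994).

[22] L. Birgé, P. Massart, Gaussian model selection, J. Eur. Math. Soc. 3 (2001).

[23] P. Bickel, Y. Ritov, A. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009).

[24] B. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995).

[25] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010).

[26] X. Chen, F. Xu, Y. Ye, Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization, SIAM J. Sci. Comput. 32 (2010).

[27] T. Sun, C.-H. Zhang, Scaled sparse linear regression, Biometrika 99 (2012).

[28] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.
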